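# POSITIVE MAXOUT SUMS: A FULLY POLYNOMIAL LEARNER AT RANK THREE AND LOWER BOUNDS AT GROWING RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive sums of $k$ bias-free ReLUs on $\mathbb R^d$ can be learned under Gaussian inputs in time $\mathrm{poly}(d,k,1/\epsilon)$. We ask how far this guarantee extends when each ReLU becomes a maximum of $r$ linear forms. For $r\ge41$ and all large $n$, we construct instances with $d,k,1/\epsilon\le\mathrm{poly}(n)$ on which correlational query learners need $n^{\Omega(r)}$ queries or tolerance $n^{-\Omega(r)}$, even with exact labels. Assuming Learning With Errors, every polynomial-time learner needs $n^{\Omega(r)}$ examples when labels carry small, conditionally unbiased noise. The construction also gives a $d^{\Omega(d)}$ correlational query bound for bias-free input-convex networks with two hidden layers. Conversely, we give a fully polynomial real-arithmetic learner for $r=3$. More generally, if deleting $m$ coordinates makes every unit planar, learning takes time $(dk/\epsilon)^{O(m+1)}$, where $k$ counts the remaining linear forms. The lower bounds show that this linear growth of the exponent is necessary in their respective models.

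## 1 INTRODUCTION

A positive maxout sum of rank $r$ has the form
$$F(x)=\sum_{i=1}^k\max_{j\le r}v_{ij}^\top x .$$
The units are those of Goodfellow et al. (2013) without biases, and nonnegative output weights are absorbed into the vectors. Equivalently, $F=\sum_i h_{K_i}$, where $K_i=\operatorname{conv}\{v_{i1},\dots,v_{ir}\}$ and $h_K(x):=\max_{v\in K}v^\top x$. Given Gaussian examples of such an $F$ with $\|F\|_{L_2}\le1$, a learner must find $H$ with $\|H-F\|_{L_2}\le\epsilon$.

Up to a linear term, rank two gives the positive ReLU sums, which Anonymous (2026) learns in fully polynomial time. The standard hard instances for one hidden layer use negative weights. One might therefore hope that the theorem extends to all positive sums of convex, bias-free units. We show that it extends to rank three, and that its exponent must eventually grow with the rank.

Call $F=\sum_i h_{K_i}$ *$m$-planar of size $k$* if deleting some set of $m$ coordinates projects every $K_i$ to a polygon, segment, or point, with at most $k$ vertices in total. A sum of $k$ rank-three units is $0$-planar of size $3k$.

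**Theorem 1.1** (Informal version of Theorems 4.2, 4.4 and 5.3)**.** *For $1\le m\le n$ and $n\ge400$, there is a family of $m$-planar positive maxout sums of rank $2m+1$, with $d\le2n$ and size at most $n^8$, for which the following hold at $\epsilon=n^{-16}$.*

1. *If $m\ge20$, correlational query learners need more than $n^{m/10}$ queries or tolerance below $n^{-m/10}$. The same holds for general statistical queries under Gaussian label noise of standard deviation at least $n^{-12}$.*
2. *Assuming Learning With Errors, a polynomial-time learner that tolerates conditionally unbiased noise of magnitude $n^{-12}$ needs more than $n^m/100$ examples.*

*Conversely, every $m$-planar function of size $k$ can be learned in the real-arithmetic model with $(dk/\epsilon)^{O(m+1)}$ resources, from correlational queries or from such noisy examples.*

At rank two, Zheng (2026) and Diakonikolas et al. (2026) also give polynomial learners, and arXiv:2612.46329 allows a few negative output weights. These classes omit rank three: the odd part of a bias-free ReLU sum is linear, whereas that of $\max\{0,x_1,x_2\}$ is not. Chen et al. (2021b) learn general bias-free networks at a cost exponential in the network size. The lower bounds of Diakonikolas et al. (2020), Goel et al. (2020), and Li et al. (2024) use weights of both signs. We know of no earlier lower bound of this kind for positive bias-free maxout sums. Table 1 compares the classes.

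Table 1: Positive bias-free networks under Gaussian inputs. Lower bounds are for correlational queries with exact labels, at sizes and inverse errors polynomial in $d$.

| Class | Complexity | Source |
|---|---|---|
| Rank 2 | $\mathrm{poly}(d,k,1/\epsilon)$ | Anonymous (2026) and the works above |
| Rank 3 | $\mathrm{poly}(d,k,1/\epsilon)$ | Theorem 5.3 |
| Rank $41\le r\le d$ | $(dk/\epsilon)^{\Omega(r)}$ | Theorem 4.2 |
| $m$-planar, $20\le m\le d/2$ | $(dk/\epsilon)^{\Theta(m)}$ | Theorems 4.2 and 5.3 |
| Input-convex, two hidden layers | $d^{\Theta(d)}$ | Theorems 4.2 and 5.3 |

The lower bounds use a norm of $m$ input coordinates in place of a bias. Equally spaced positive kinks then add up to a parabola plus a small periodic ripple. Summed over a secret orthonormal basis, the parabolas no longer depend on the basis, and only the rapidly oscillating ripples reveal it. This description fails when the norm is nearly zero, which has probability $n^{-\Omega(m)}$.

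The learner conditions on that rare event. On it, every unit is nearly planar, and the even part of a planar unit is a positive ReLU sum. The rank-two learner therefore exposes the edge directions, and regression recovers the rest.

Several ingredients are borrowed. Hiding a direction in a periodic ridge function follows Song et al. (2017) and Bruna et al. (2021). The passage from torus samples to Gaussian samples follows Gupte et al. (2022). Finding neurons from gradient jumps follows Milli et al. (2019) and Chen et al. (2021a). The identity for the width of a polygon in Lemma 2.1 is classical.

We do not decide whether unrestricted sums of a fixed rank $r\ge4$ are learnable in polynomial time with an exponent depending on $r$. With exact labels, our lower bound covers only correlational queries.

## 2 SUPPORT FUNCTIONS AND OBSERVABLE CORRELATIONS

Throughout, $X$ is standard Gaussian, $\|f\|_{L_2}:=(\mathbb E[f(X)^2])^{1/2}$, and unmarked vector norms are Euclidean. We split the input as $x=(u,z)\in\mathbb R^D\times\mathbb R^m$, so $d=D+m$.

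A *correlational query* of tolerance $\tau$ submits $q$ with $\|q\|_{L_2}\le1$ and receives $\mathbb E[F(X)q(X)]$ to within $\tau$. A *statistical query at noise level $\sigma$* submits $q:\mathbb R^{d+1}\to[-1,1]$ and receives $\mathbb E[q(X,F(X)+\sigma\xi)]$ to within $\tau$, where $\xi\sim\mathcal N(0,1)$ is independent of $X$.

**Lemma 2.1** (Size and even part)**.** *Let $F=\sum_i h_{K_i}$ satisfy $\|F\|_{L_2}\le1$. Every point of $\sum_iK_i$ has norm at most $\sqrt2$, the function $F$ is $\sqrt2$-Lipschitz, and each $K_i$ has diameter at most $3$. If deleting $z$ projects every $K_i$ to a polygon, then*
$$Z(u):=\frac{F(u,0)+F(-u,0)}2=\frac14\sum_e|e^\top u|,\qquad \sum_e\|e\|\le6 .$$
*Here $e$ runs over the edge vectors of all the polygons. A segment has two opposite edges, and a point has none.*

*Proof.* The function $F$ is the support function of $K:=\sum_iK_i$. For $v\in K$ we have $|F(x)|\ge\mathrm{ReLU}(v^\top x)$, so $\|v\|\le\sqrt2$. This gives the Lipschitz bound. It also gives the diameter bound, because $K$ contains a translate of each $K_i$.

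Along the boundary of a polygon, a linear form rises once from its minimum to its maximum and falls back once. Its range is therefore $\frac12\sum_e|e^\top u|$, which proves the identity. Jensen's inequality in $z$ gives
$$\tfrac14\sqrt{2/\pi}\sum_e\|e\|=\mathbb E[F(u,0)]\le\mathbb E[F(X)]\le1 .\qquad\square$$

**Lemma 2.2** (Queries from examples)**.** *Let $F$ be as in Lemma 2.1, and suppose $\mathbb E[Y\mid X]=F(X)$ and $\operatorname{Var}(Y\mid X)\le1$. A correlational query of tolerance $\tau$ can be answered, with failure probability $\beta\le1/2$, from $\mathrm{poly}(d,1/\tau)\log(1/\beta)$ examples $(X,Y)$.*

*Proof.* The variable $Yq(X)\mathbf 1\{\|X\|\le T\}$ has second moment at most $2T^2+1$. Its bias is at most $\|F\mathbf 1\{\|X\|>T\}\|_{L_2}\le\sqrt2(d+2)/T$. Take $T=3(d+2)/\tau$ and use a median of means. □

Our learner uses the following result as a subroutine. The lower bounds do not depend on it.

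**Proposition 2.3** (Anonymous, 2026, Proposition 5.2, in query form)**.** *Let $Z$ be a positive sum of at most $k$ bias-free ReLUs on $\mathbb R^D$, with unit directions and total weight in $[1/2,2]$. For $0<\eta\le1/2$, a randomized algorithm making correlational queries to $Z$ returns, with probability at least $0.99$, a polynomial $P$ with $\|P-Z\|_{L_2}\le\eta$. Its arithmetic time, its inverse tolerance, and the evaluation times of its queries and of $P$ are $\mathrm{poly}(D,k,1/\eta)$.*

The cited proposition is stated for examples. Its Algorithms 2 and 3 use labels only to estimate correlations with explicit polynomials of polynomially bounded norm. Its error analysis uses only the inverse-polynomial accuracy of those estimates, so it gives the form above.

## 3 THE HARD FAMILY

Fix integers $1\le m\le D\le n$ with $n\ge400$, and set
$$\delta:=n^{-4},\qquad J:=n^6,\qquad\epsilon:=n^{-16}.$$
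Let $s=s(z)$ be either $\|z\|_\infty$ or $\|z\|_1$. All arguments apply to both choices. Define
$$g(t,s):=\frac\delta2\big(\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)\big)+\delta\sum_{j=1}^J\big(\mathrm{ReLU}(t+j\delta s)+\mathrm{ReLU}(-t+j\delta s)\big).$$
For an orthogonal $D\times D$ matrix $V$ with rows $v_i^\top$, let
$$F_V(u,z):=n^{-7}\sum_{i=1}^D g\big(v_i^\top u,\,s(z)\big).$$

With $s=\|z\|_\infty$, each unit is a bias-free maxout of rank at most $2m+1$, since for $b\ge0$,
$$\mathrm{ReLU}(t+b\|z\|_\infty)=\max\{0,\ t\pm bz_1,\ \dots,\ t\pm bz_m\}.$$
With $s=\|z\|_1$, the function $F_V$ is a bias-free input-convex ReLU network in the sense of Amos et al. (2017). Its first hidden layer computes $\mathrm{ReLU}(\pm z_j)$. Its second receives these values with nonnegative weights, together with direct connections from the input.

In both cases, deleting $z$ turns each of the $D(2J+2)$ units into a segment. Hence $F_V$ is $m$-planar of size at most $n^8$.

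Define the typical region
$$\Gamma:=\{(u,z):\ \|u\|\le n,\ \|z\|\le n,\ \|z\|_\infty\ge1/n\}.$$
On $\Gamma$ we have $1/n\le s\le n^2$, and we put
$$B:=n^{-7}\Big(\frac{\|u\|^2}{2s}+D\delta^2s\big(J(J+1)+\tfrac1{12}\big)\Big),\qquad A:=\frac{D\delta^2s}{12n^7}\le\frac{n^{-12}}{12},$$
$$S_V:=\frac1D\sum_{i=1}^D\sum_{\ell\ge1}\frac6{\pi^2\ell^2}\cos\frac{2\pi\ell\,v_i^\top u}{\delta s}.$$
The coefficients of $S_V$ are positive and sum to one. Let $R_V:=-AS_V$ on $\Gamma$ and $R_V:=0$ elsewhere. None of $\Gamma$, $B$, and $A$ depends on $V$.

**Lemma 3.1** (Background and ripple)**.** *For every orthogonal $V$,*
$$\|F_V\|_{L_2}\le1,\qquad\Pr[X\notin\Gamma]\le3n^{-m},\qquad F_V=B+R_V\text{ on }\Gamma,\qquad\|R_V\|_{L_2}\ge2\epsilon .$$

*Proof.* For $b\ge0$, we have $\mathrm{ReLU}(t+b)+\mathrm{ReLU}(-t+b)=2b+\mathrm{ReLU}(|t|-b)$. Thus $0\le g(t,s)\le2n^2|t|+2n^4s$. Since $\|s\|_{L_2}\le m$,
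$$\|F_V\|_{L_2}\le n^{-7}D(2n^2+2n^4m)\le1 .$$

Markov's inequality for $e^{\|u\|^2/4}$ gives
$$\Pr[\|u\|>n]\le2^{D/2}e^{-n^2/4}\le e^{-n^2/8}\le n^{-m},$$
and the same bound holds for $z$. Independence of the coordinates gives $\Pr[\|z\|_\infty<1/n]\le n^{-m}$.

Write $a:=|t|/(\delta s)$. The first identity in the proof yields
$$g(t,s)=\delta^2s\Big(J(J+1)+\frac a2+\sum_{j=1}^J\mathrm{ReLU}(a-j)\Big).$$
For $a\le J$, the last two terms in the parentheses form the piecewise linear interpolant of $a^2/2$ at the integers. With $\{a\}$ denoting the fractional part, this interpolant equals
$$\frac{a^2}2+\frac{\{a\}(1-\{a\})}2=\frac{a^2}2+\frac1{12}-\sum_{\ell\ge1}\frac{\cos2\pi\ell a}{2\pi^2\ell^2}.$$
On $\Gamma$ we have $|v_i^\top u|\le n\le J\delta s$, so the formula applies to every $i$. Summing and using $\sum_i(v_i^\top u)^2=\|u\|^2$ gives $F_V=B+R_V$.

Finally, fix $z$ with $\|z\|_\infty\ge1/2$ and $\|z\|\le n$. Such $z$ have probability at least $1/2$. For all vectors $\alpha,\beta$,
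$$\mathbb E[\cos(\alpha^\top u)\cos(\beta^\top u)]=\tfrac12\big(e^{-\|\alpha-\beta\|^2/2}+e^{-\|\alpha+\beta\|^2/2}\big).$$
This is positive, and it is at least $1/2$ when $\alpha=\beta$. Correlating $S_V(\cdot,z)$, defined by its series for all $u$, with its first cosine shows that its norm is at least $3/(\pi^2D)$. Removing $\{\|u\|>n\}$ costs at most $e^{-n^2/16}$ and leaves norm at least $1/(4D)$. Since $s\ge1/2$,
$$\|R_V\|_{L_2}\ge\frac1{\sqrt2}\cdot\frac{D\delta^2}{24n^7}\cdot\frac1{4D}\ge\frac{n^{-15}}{136}\ge2\epsilon .\qquad\square$$

## 4 WHY THE ROTATION STAYS HIDDEN

We first show that no fixed test correlates with the ripple, or with the $V$-dependent part of its powers, for more than a small fraction of rotations.

**Lemma 4.1** (Decorrelation)**.** *Let $V$ be Haar distributed and put $\lambda:=2n^{1-m}$. For each $j\ge1$ there is a function $b_j$, independent of $V$ and bounded by $n^{-12j}$, such that every $q\in L_2$ satisfies*
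$$\Big(\mathbb E_V\big(\mathbb E_X[q\,(R_V^j-b_j)]\big)^2\Big)^{1/2}\le\sqrt\lambda\;n^{-12j}\,\|q\|_{L_2}.$$
*Moreover, $b_1=0$.*

*Proof.* Let $\omega$ be uniform on a centered sphere of radius $\varrho\ge n^2$ in $\mathbb R^D$. Consider the operator $(\mathcal Tf)(\omega):=\mathbb E_u[f(u)e^{\mathrm i\omega^\top u}]$. The kernel of $\mathcal T\mathcal T^*$ is $e^{-\|\omega-\omega'\|^2/2}$. A cap of chordal radius $\varrho/n$ has measure at most $n^{1-D}$, so each row integral of the kernel is at most $n^{1-D}+e^{-n^2/2}\le\lambda$. The Schur test gives
$$\mathbb E_\omega\big|\mathbb E_u[f(u)e^{\mathrm i\omega^\top u}]\big|^2\le\lambda\|f\|_{L_2}^2.\tag{1}$$

Multiplying out the cosine series gives
$$R_V^j=\mathbf 1_\Gamma\sum_{\mu\in\mathbb Z^D}c_{j,\mu}(z)\exp\frac{2\pi\mathrm i\,\mu^\top Vu}{\delta s},\qquad\sum_\mu|c_{j,\mu}(z)|\le n^{-12j}.$$
The coefficients do not depend on $V$, and $c_{1,0}=0$. Set $b_j:=\mathbf 1_\Gamma c_{j,0}$.

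For $\mu\ne0$ and any $z$ occurring in $\Gamma$, the frequency $2\pi V^\top\mu/(\delta s)$ is uniform on a sphere of radius at least $n^2$. Apply (1) to $f=(q\mathbf 1_\Gamma)(\cdot,z)$. Minkowski's inequality over $\mu$ and $z$, followed by Cauchy–Schwarz in $z$, proves the claim. □

**Theorem 4.2** (Query lower bound)**.** *Let $20\le m\le D\le n$, $n\ge400$, and $\sigma\ge n^{-12}$. Suppose a randomized adaptive algorithm makes at most $n^{m/10}$ queries of tolerance at least $n^{-m/10}$. Each query may be correlational, or statistical at noise level $\sigma$. Then there are an orthogonal $V$ and a valid oracle for $F_V$ such that the output satisfies $\|H-F_V\|_{L_2}\le n^{-16}$ with probability at most $1/n$.*

*Proof.* We assign to each query a reference answer that does not depend on $V$. We show that, for Haar $V$, its root-mean-square distance from the true value is at most $n^{-m/5}$.

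For a correlational query, the reference answer is $\mathbb E[q\mathbf 1_\Gamma B]$. Its error is $\mathbb E[qR_V]+\mathbb E[qF_V\mathbf 1_{\Gamma^c}]$. Lemma 4.1 bounds the first term by $\sqrt\lambda$ in root mean square. Lemmas 2.1 and 3.1 bound the second by
$$\sqrt2\,(\mathbb E\|X\|^4)^{1/4}(3n^{-m})^{1/4}\le4\sqrt n\;n^{-m/4}.$$
The sum is at most $n^{-m/5}$ because $m\ge20$ and $n\ge400$.

For a statistical query, define
$$q_j(x):=\mathbf 1_\Gamma(x)\,\mathbb E_\xi\big[q(x,B(x)+\sigma\xi)\,\mathrm{He}_j(\xi)\big]/\sqrt{j!}\,,$$
where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. Then $|q_j|\le1$. The Gaussian likelihood ratio $e^{a\xi-a^2/2}=\sum_ja^j\mathrm{He}_j(\xi)/j!$ shows that $\Gamma$ contributes
$$\mathbb E[q_0]+\sum_{j\ge1}\frac{\mathbb E[q_jR_V^j]}{\sigma^j\sqrt{j!}}$$
to the query value. The reference answer replaces $R_V^j$ by $b_j$ in this expression. Its root-mean-square error is at most
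$$3n^{-m}+\sqrt\lambda\sum_{j\ge1}(j!)^{-1/2}\le n^{-m/5}.$$

Let the oracle return the reference answer whenever it is valid, and the exact value otherwise. Fix the algorithm's randomness and run it on reference answers. Its queries and its output $H$ are then independent of $V$. By Chebyshev's inequality and a union bound, this is the actual run except with probability $n^{m/10}n^{-m/5}\le n^{-2}$.

Put $f:=(H-B)\mathbf 1_\Gamma$. If $H$ is accurate, then $\|f-R_V\|_{L_2}\le\epsilon$. Since $\|R_V\|_{L_2}\ge2\epsilon$, it follows that $f\ne0$ and
$$2\,\mathbb E[fR_V]\ge\|f\|_{L_2}^2+3\epsilon^2\ge2\epsilon\|f\|_{L_2}.$$
By Lemma 4.1, this has probability at most $\lambda n^{-24}/\epsilon^2=2n^{9-m}$. The success probability averaged over $V$ is therefore below $1/n$. □

Since $dk/\epsilon\le n^{26}$ for this family, the bound is at least $(dk/\epsilon)^{m/260}$. Taking $s=\|z\|_1$ and $m=D=n$ gives $d^{\Omega(d)}$ for input-convex networks of polynomial size.

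To go beyond query algorithms, we use Learning With Errors (LWE) on the torus. In the rest of this section, algorithms read real inputs to polynomially many bits.

**Assumption 4.3** (LWE)**.** *Let $n$ range over powers of two, and let $w$ be uniform in $\{\pm1\}^n$. Consider independent pairs $(a,b)$ with $a$ uniform in $[0,1)^n$, $b=a^\top w+\zeta\bmod1$, and $\zeta\sim\mathcal N(0,1/100)$. No randomized polynomial-time algorithm distinguishes these pairs from uniform pairs with constant advantage for all large $n$.*

This form is an intermediate step in the reduction of Gupte et al. (2022) from standard LWE, which uses the binary-secret theorem of Micciancio (2018).

**Theorem 4.4** (Lower bound for efficient learners)**.** *Let $D=n$ range over powers of two, and let $m=m(n)\in[1,n]$ be computable in time $\mathrm{poly}(n)$. Under Assumption 4.3, no $\mathrm{poly}(n)$-time algorithm has the following guarantee for all large $n$. For every $V$ and every label distribution with*
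$$\mathbb E[Y\mid X]=F_V(X),\qquad|Y-F_V(X)|\le n^{-12},$$
*it draws at most $n^m/100$ examples and returns, with probability at least $2/3$, a polynomial-time evaluable $H$ with $\|H-F_V\|_{L_2}\le n^{-16}$. In particular, no polynomial-time learner for this noise model exists if $m(n)\to\infty$.*

*Proof.* Let $\chi_1,\dots,\chi_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix, and let $\circ$ denote the entrywise product. The vectors $v_i:=\chi_i\circ w/\sqrt n$ form an orthogonal matrix $V$. We convert each pair $(a,b)$ into an example without knowing $w$.

Independently draw a Gaussian $z$, a uniform $i\in\{1,\dots,n\}$, and an integer $\ell\ge1$ with probability $6/(\pi^2\ell^2)$. If $z$ violates the conditions defining $\Gamma$, draw a fresh Gaussian $u$. Otherwise set $\gamma:=\ell/(\delta s\sqrt n)\ge n$, and draw a Gaussian $u$ conditioned on
$$\gamma\,\chi_i\circ u\equiv a\pmod1 .$$
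This is coordinatewise discrete Gaussian sampling, which takes polynomial time up to negligible error. Output $X=(u,z)$ with label
$$Y:=B(X)-e^{\pi^2/50}A(z)\cos2\pi b\quad\text{if }X\in\Gamma,\qquad Y:=0\quad\text{otherwise}.$$

Suppose the pairs come from LWE. Compare this procedure with an ideal one in which $u$ is an independent Gaussian, $a:=\gamma\chi_i\circ u\bmod1$, and the label outside $\Gamma$ is $F_V(X)$. Since $w$ is integral, the ideal procedure has
$$b\equiv\frac{\ell\,v_i^\top u}{\delta s}+\zeta\pmod1 .$$
Averaging $\cos2\pi b$ over $\zeta$, $i$, and $\ell$ gives $e^{-\pi^2/50}S_V(X)$. Thus the ideal labels satisfy $\mathbb E[Y\mid X]=F_V(X)$. Their noise is zero outside $\Gamma$ and at most $3A\le n^{-12}$ on $\Gamma$.

By Poisson summation, the ideal $a$ is within total variation distance $3ne^{-2\pi^2n^2}$ of uniform. Apart from this discrepancy, the procedures differ only when $X\notin\Gamma$. Hence $n^m/100$ converted examples can be coupled to ideal ones with failure probability at most $0.04$. The learner succeeds on them with probability above $0.6$.

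Run the learner within its time bound. Let $f$ be $H-B$ clipped to $[-n^{-12},n^{-12}]$ on $\Gamma$, and zero elsewhere. Average $f(X)(Y-B(X))$ over $100\epsilon^{-4}$ fresh converted examples, and accept if the average exceeds $\epsilon^2$. Each term is bounded by one and vanishes outside $\Gamma$.

If the learner succeeded, then $\|f-R_V\|_{L_2}\le\epsilon$. Up to negligible error, each term then has mean
$$\mathbb E[fR_V]\ge\|R_V\|_{L_2}\big(\|R_V\|_{L_2}-\epsilon\big)\ge2\epsilon^2 .$$
If the pairs are uniform, $b$ is independent of $X$ and the mean is zero. Chebyshev's inequality gives advantage at least $1/2$, contradicting Assumption 4.3. □

This obstruction is computational. By Lemma 2.1, sums of $k$ rank-$r$ units of total norm at most one have an $\epsilon/4$-net of size $(dk/\epsilon)^{O(dkr)}$. Lemma 2.2 estimates the correlations with all its members from one batch of $\mathrm{poly}(d,k,r,1/\epsilon)$ examples, which suffices to select an accurate member.

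## 5 THE LEARNER AND ITS RESOURCE BOUNDS

Proposition 2.3 returns a polynomial, but the odd part of a polygon depends on the plane containing it. We therefore first recover edge directions from the polynomial.

**Lemma 5.1** (Directions from an approximation)**.** *Let $Z(u)=\sum_{l=1}^p|a_l^\top u|$ on $\mathbb R^D$, and let $0<\Delta\le1/(10\sqrt D)$. There is an $\eta\ge(\Delta/(Dp))^{O(1)}$ with the following property. Given evaluation access to $P$ with $\|P-Z\|_{L_2}\le\eta$, one can compute a list of lines in time $\mathrm{poly}(D,p,1/\Delta)$. With probability at least $0.99$, every $a_j$ of length at least $\Delta$ is within angle $2\Delta$ of a listed line.*

*Proof.* Set
$$\theta:=\frac{\Delta}{10p\sqrt D},\qquad\kappa:=\frac\theta{100p},\qquad\eta:=\frac{\theta\kappa\Delta^2}{600D}.$$
One trial draws independent Gaussians $u,y$ and forms the standard Gaussian points $u_\pm:=(u\pm\theta y)/\sqrt{1+\theta^2}$. At each point it computes the coordinatewise forward difference quotients of $P$ with step $\kappa$. It lists the line spanned by the difference of these two vectors.

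Discard zero terms and fix $j$ with $\|a_j\|\ge\Delta$. Write $\hat a_l:=a_l/\|a_l\|$, with signs chosen so that $a_l^\top a_j\ge0$. Call $l$ *near* if $a_l$ is within angle $\Delta$ of $a_j$, and *far* otherwise. The event
$$|\hat a_j^\top y|\ge\tfrac12,\qquad\|y\|\le3\sqrt D,\qquad|\hat a_j^\top u|<\theta/2$$
has probability at least $\theta/6$. On it, the hyperplane $a_j^\perp$ separates $u_+$ from $u_-$.

Condition on $y$ and $\hat a_j^\top u$. For far $l$, the variable $\hat a_l^\top u$ is Gaussian with standard deviation at least $\Delta/2$. Its hyperplane therefore separates the two points with probability at most $5\theta\sqrt D/\Delta=1/(2p)$. For near $l$, the sign of $a_l^\top y$ equals that of $a_j^\top y$, since $3\Delta\sqrt D<1/2$. So with probability at least $\theta/12$,
$$\nabla Z(u_+)-\nabla Z(u_-)=\pm2\sum_{l\in I}a_l$$
for a set $I$ of near indices containing $j$. This vector has length at least $2\Delta$ and is within angle $\Delta$ of $\pm a_j$.

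At a Gaussian point, the difference quotients of $Z$ equal its gradient except with probability $p\kappa$. A Gaussian shifted by a vector of length $\kappa$ has likelihood ratio of $L_2$ norm $e^{\kappa^2/2}\le2$. Hence the quotient vectors of $P$ and $Z$ differ by at most $3D\eta/\kappa$ in expected norm. By Markov's inequality, both gradient estimates have error at most $\Delta^2/2$, except with total probability $\theta/25$. Such errors turn the listed line by at most $\Delta$.

A trial thus succeeds for $j$ with probability at least $\theta/24$. Use $\lceil24\theta^{-1}\ln(100p)\rceil$ trials. □

For the learner, set
$$\Delta:=\frac\epsilon{100k\sqrt d},\qquad L:=\Big\lceil\frac{100kd}\epsilon\Big\rceil,\qquad\Lambda:=2d+3kL\sqrt d\,(2L^2)^{m+2}.$$

**Algorithm 1** Learner for $m$-planar sums

**Require:** Correlational queries to $F$; parameters $d,k,m,\epsilon$.

1. Start a dictionary $\Phi$ with the functions $x_1,\dots,x_d$.
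2. For every set of $m$ coordinates, write $x=(u,z)$ and perform steps 3 and 4.
3. If $m<d$, run Proposition 2.3 on $Z':=Z/3+|u_1|/2$, where $Z$ is the even part of $F(\cdot,0)$. Use the accuracy required by Lemma 5.1 with $p=k+1$, and apply that lemma to obtain a list of lines. If $m=d$, or if the run exceeds its resource bounds, use the empty list.
4. For every span $U$ of at most two listed lines, choose orthonormal coordinates on $U\oplus\mathbb R^m$. Tile the centered cube of side $2L$ by cubes of side $1/L$. Add their indicators, composed with projection onto this subspace, to $\Phi$.
5. Return an approximate least-squares fit to $F$ by a combination of $\Phi$ whose coefficients have $\ell_1$ norm at most $\Lambda$.

**Lemma 5.2** (The dictionary suffices)**.** *Suppose $F$ is $m$-planar of size $k$, $\|F\|_{L_2}\le1$, and step 3 succeeds for a set of coordinates witnessing this. Then some combination of $\Phi$ with coefficient norm at most $\Lambda$ is within $\epsilon/4$ of $F$.*

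*Proof.* Translate each $K_i$ by one of its points so that it contains the origin. By Lemma 2.1, this removes from $F$ a linear function with coefficient $\ell_1$ norm at most $2d$. Each translated support function is $3$-Lipschitz.

Let $Q_i$ be the projection of $K_i$, with $k_i$ edges, so $\sum_ik_i\le k$. Call an edge *long* if its length is at least $12\Delta$. An edge $e$ contributes $|e^\top u|/12$ to $Z'$ and has length at most $3$. Thus every long edge is within distance $6\Delta$ of a listed line.

If the long edges of $Q_i$ span a plane, choose two spanning the largest area. By Cramer's rule, every long edge is a combination of these two with coefficients in $[-1,1]$. If the long edges span only a line, choose the longest one. Let $U_i$ be the span of the listed lines approximating the chosen edges, or $\{0\}$ if no edge is long. Every edge of $Q_i$ is now within $12\Delta$ of $U_i$.

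Differences of vertices are sums of distinct edges, and $0\in Q_i$. Hence $K_i$ lies within $12k_i\Delta$ of $U_i\oplus\mathbb R^m$. If $\Pi_i$ is the projection onto this subspace, then
$$\Big\|\sum_i\big(h_{K_i}-h_{K_i}\circ\Pi_i\big)\Big\|_{L_2}\le12k\Delta\sqrt d\le\epsilon/8 .$$

Replace $h_{K_i}\circ\Pi_i$ by its central value on each small cube, and by zero outside the large cube. The $L_2$ error is at most $3\sqrt d/L+3(d+2)/L\le\epsilon/(8k)$. This uses at most $(2L^2)^{m+2}$ coefficients, each bounded by $3L\sqrt d$. Summing over the at most $k$ units proves the claim. □

**Theorem 5.3** (Learning $m$-planar sums)**.** *Let $0\le m\le d$ and $0<\epsilon\le1/2$. Let $F$ be $m$-planar of size $k$ with $\|F\|_{L_2}\le1$. With probability at least $0.9$, Algorithm 1 returns $H$ with $\|H-F\|_{L_2}\le\epsilon$. In the real-arithmetic model, its running time, number of correlational queries, inverse tolerance, and evaluation time are $(dk/\epsilon)^{O(m+1)}$.*

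*The queries can be replaced by $(dk/\epsilon)^{O(m+1)}$ examples with $\mathbb E[Y\mid X]=F(X)$ and $\operatorname{Var}(Y\mid X)\le1$. With exact labels, no norm bound is needed and the error is at most $\epsilon\|F\|_{L_2}$. In particular, positive maxout sums of rank three are learnable in time $\mathrm{poly}(d,k,1/\epsilon)$.*

*Proof.* For the correct coordinates, Lemma 2.1 shows that $Z'$ is a positive sum of at most $2k+2$ ReLUs with total weight in $[1,2]$. Proposition 2.3 therefore applies once we can answer its queries.

Let $q$ be such a query, with inverse-polynomial tolerance $\tau\le1$. Put $q_+(u):=(q(u)+q(-u))/2$ and $\rho:=\tau/(2\sqrt d)$. Since $\mathbb E[Zq]=\mathbb E[F(u,0)q_+(u)]$ and $F$ is $\sqrt2$-Lipschitz,
$$\Big|\,\mathbb E[Zq]-\mathbb E\big[F(u,z)q_+(u)\ \big|\ \|z\|_\infty\le\rho\big]\Big|\le\tau .$$
The conditioning event has probability at least $(\rho/3)^m$. So the query $q_+(u)\mathbf 1\{\|z\|_\infty\le\rho\}$, with tolerance $\tau(\rho/3)^m$, determines $\mathbb E[Zq]$ to within $2\tau$. Lemma 2.2, applied to self-generated examples, gives the correlation with $|u_1|/2$ to within $\tau/3$. Together these give $\mathbb E[Z'q]$ to within $\tau$.

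There are at most $d^m$ sets of coordinates, and each produces a list of polynomial length. Hence $|\Phi|$ and $\Lambda$ are $(dk/\epsilon)^{O(m+1)}$. For step 5, estimate each $\mathbb E[F\phi]$ by a query, and estimate the Gram matrix of $\Phi$ from self-generated Gaussian points. Use entrywise accuracy $\epsilon^2/(100\Lambda^2)$. On the coefficient ball, the resulting convex quadratic is within $3\epsilon^2/100$ of $\|H-F\|_{L_2}^2-\|F\|_{L_2}^2$. Minimize it to within $\epsilon^2/100$ by the Frank–Wolfe method. Lemma 5.2 gives
$$\|H-F\|_{L_2}^2\le\epsilon^2/16+7\epsilon^2/100\le\epsilon^2 .$$

Lemma 2.2 replaces the queries by examples. Allow failure probability $0.01$ each for Proposition 2.3, Lemma 5.1, and all sampling estimates together.

Finally, Lemma 2.1 shows after rescaling that any $F$ in the class is $\sqrt2\|F\|_{L_2}$-Lipschitz. Gaussian concentration gives $\mathbb E[F^4]=O(\|F\|_{L_2}^4)$. Thus a constant number of exact labels determines $\|F\|_{L_2}$ within a factor of two, with probability at least $0.99$. Return zero if the estimate is zero. Otherwise divide the labels by twice the estimate, learn to error $\epsilon/4$, and scale the output back. □

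## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been refereed or machine-checked.

## REFERENCES

Brandon Amos, Lei Xu, and J. Zico Kolter. Input convex neural networks. In *ICML*, 2017.

Anonymous. Fully polynomial learning of positive ReLU sums. Submission to ICLR 2027, 2026.

Joan Bruna, Oded Regev, Min Jae Song, and Yi Tang. Continuous LWE. In *STOC*, 2021.

Sitan Chen, Adam R. Klivans, and Raghu Meka. Efficiently learning one hidden layer ReLU networks from queries. In *NeurIPS*, 2021a.

Sitan Chen, Adam R. Klivans, and Raghu Meka. Learning deep ReLU networks is fixed-parameter tractable. In *FOCS*, 2021b.

Ilias Diakonikolas, Daniel M. Kane, Vasilis Kontonis, and Nikos Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In *COLT*, 2020.

Ilias Diakonikolas, Jelena Diakonikolas, Puqian Wang, and Nikos Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

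Surbhi Goel, Aravind Gollakota, Zhihan Jin, Sushrut Karmalkar, and Adam Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. In *ICML*, 2020.

Ian Goodfellow, David Warde-Farley, Mehdi Mirza, Aaron Courville, and Yoshua Bengio. Maxout networks. In *ICML*, 2013.

Aparna Gupte, Neekon Vafa, and Vinod Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *FOCS*, 2022.

*Learning ReLU networks with few negative output weights in polynomial time.* arXiv:2612.46329.

Shuchen Li, Ilias Zadik, and Manolis Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.

Daniele Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 14(13), 2018.

Smitha Milli, Ludwig Schmidt, Anca D. Dragan, and Moritz Hardt. Model reconstruction from model explanations. In *Conference on Fairness, Accountability, and Transparency*, 2019.

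Le Song, Santosh Vempala, John Wilmes, and Bo Xie. On the complexity of learning neural networks. In *NeurIPS*, 2017.

Zhijie Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
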